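# Counting Quantum Clusters by Energy Levels: A Sharp Monotonicity Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum clustering builds a Hamiltonian whose ground state is a sum $u$ of Gaussians of width $\sigma$ placed on the data, and it takes the minima of the potential as clusters. Their number is commonly taken to decrease as $\sigma$ grows, but this fails for three points in the plane. We count instead the energy levels of the Hamiltonian below a threshold. For the ground state $u^{p/2}$ in dimension $d$, we prove that this count is nonincreasing in $\sigma$, for all data and all thresholds below some constant $E^*(p,d)>0$, if and only if
$$\frac{d-2}{d}\le p\le\frac{d+1}{d-1}.$$
The usual Hamiltonian ($p=2$) is therefore monotone exactly in dimensions one, two and three. The Born normalization ($p=1$) is the only one that is monotone in every dimension. We also prove that, for small $\sigma$ and a suitable threshold, the low levels recover clusters of any shape, including rings and spirals, provided the gaps between clusters exceed the steps needed to connect each cluster.

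## KEYWORDS

Quantum clustering, energy levels, number of clusters, heat flow, scale space

## 1. INTRODUCTION

A clustering method that runs without supervision has to find the number of clusters itself. The quantum clustering of Horn and Gottlieb [1] does so with one parameter, a width $\sigma$. Maignan and Scott [2] study the minima of its potential in the plane. They take it as known that larger widths give fewer minima, and they select the number of clusters that survives over the widest range of $\sigma$. They leave the detection of ring-shaped and spiral-shaped clusters as a challenge.

Scanning $\sigma$ in this way relies on the principle that smoothing does not create clusters. For the modes of a Gaussian density estimate on the line, this is Silverman's theorem [3]. For modes in the plane it is false [4] [5]. We shall see that it is also false for the minima of the planar quantum potential.

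We show that the principle does hold for the *spectrum* of the quantum clustering Hamiltonian, and we determine exactly when. Three lines of earlier work are close to ours.

1. Counting clusters by small eigenvalues is the basic idea of spectral clustering. Nadler *et al.* [6] relate it to Fokker–Planck operators built from powers of the density. Weinstein and Horn [7] use the dynamics of the quantum clustering Hamiltonian.
2. Klartag and Putterman [8] prove that the eigenvalues of the weighted Laplacian of a log-concave measure decrease under Gaussian convolution. Serres [9] extends their method under curvature assumptions. We need a bound in the opposite direction, for arbitrary multimodal data. Like these authors, we use Bochner's formula. Colding and Minicozzi [10] obtain a differential inequality of a form similar to ours along a modified Ricci flow.
3. The link between small eigenvalues and barrier heights is classical at low temperature [11] [12]. Our application to shapes adapts this method.

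### 1.1 Statement of the Problem

Consider particles $X_1,\dots,X_N\in\mathbb R^d$ with weights $w_i>0$, and set $\mu=\sum_i w_i\delta_{X_i}$. This includes the weighted particles of the block method of [2]. Unless stated otherwise, $\mu$ may be any nonzero finite positive measure with compact support. Let
$$u(x)=(2\pi\sigma^2)^{-d/2}\int e^{-|x-y|^2/2\sigma^2}\,d\mu(y).$$
For $p>0$, the Hamiltonian with ground state $\psi=u^{p/2}$ is
$$H=\frac{\sigma^2}{2}\Big(-\Delta+\frac{\Delta\psi}{\psi}\Big)\quad\text{on }L^2(\mathbb R^d).\tag{1}$$
For $p=2$ and unit weights its potential is $V-d/2$, where
$$V(x)=\frac1{2\sigma^2}\,\frac{\sum_i|x-X_i|^2e^{-|x-X_i|^2/2\sigma^2}}{\sum_ie^{-|x-X_i|^2/2\sigma^2}}\tag{2}$$
is the function studied in [1] [2]. For $p=1$ we have $\psi^2=u$, which is Born's rule.

Let $0=E_0(\sigma)<E_1(\sigma)\le\cdots$ be the eigenvalues of $H$, with multiplicity. For a single particle, $E_1=p/2$. Given a threshold $E>0$, we count clusters by
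$$n_E(\sigma)=\#\{k\ge0:\ E_k(\sigma)<E\}.$$
The problem is to decide whether $n_E$ is nonincreasing in $\sigma$. The answer is expressed through
$$\gamma=\max\{(p-1)(d-1),\ (1-p)d\},\qquad q=\min\{p,1\}.$$
The condition $\gamma\le2$ is equivalent to $\frac{d-2}{d}\le p\le\frac{d+1}{d-1}$, with no upper restriction when $d=1$. The main result, Theorem 2, has two parts.

- If $\gamma\le2$, then $n_E$ is nonincreasing for all data and all $E\le E^*(p,d)$. For the planar Hamiltonian of [2], one may take $E^*=1/4$.
- If $\gamma>2$, then for every sufficiently small $E$ there is a finite data set on which $n_E$ increases.

The case $p=1$ follows quickly from known tools, such as the transport map of [13] [8], and we do not claim it as new. For $p\ne1$ the weight $u^p$ does not solve the heat equation. An additional term then appears, and it produces the critical exponents.

Section 2 gives an exact formula for the speed of a level and shows that the count of minima is not monotone. Section 3 treats the cases $\gamma=2$ and $\gamma>2$ and proves Theorem 2. Section 4 applies the levels to the choice of $\sigma$ and to clusters of arbitrary shape. Section 5 concludes.

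Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$ and $d$.

## 2. REDUCTION AND FIRST ANALYSIS

In this section we replace $H$ by a weighted Laplacian and differentiate its eigenvalues.

### 2.1 Reduction to a weighted Laplacian

The levels do not change if $\mu$ is translated or multiplied by a constant, or if $\mu$ and $\sigma$ are dilated together. We may therefore normalize any given width to $1$.

Put $s=\sigma^2$ and $\varphi=\log u$. A dot denotes $\partial_s$. Let $\mu_x$ be the probability measure proportional to $e^{-|x-y|^2/2s}d\mu(y)$, with mean $m(x)$ and covariance matrix $C(x)\ge0$. Then
$$\nabla\varphi=\frac{m-x}{s},\qquad \nabla^2\varphi=\frac{C}{s^2}-\frac Is,\qquad 2\dot\varphi=\Delta\varphi+|\nabla\varphi|^2.\tag{3}$$
The last identity is the heat equation. Since $\mu$ has compact support, $m$ and all its spatial derivatives are bounded. Hence
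$$W:=\frac{\Delta\psi}{\psi}=\frac p2\Delta\varphi+\frac{p^2}{4}|\nabla\varphi|^2=\frac{p^2|x|^2}{4s^2}+O(1+|x|).\tag{4}$$

The operator $-\Delta+W$ thus has compact resolvent and form domain $\{g\in H^1:|x|g\in L^2\}$. Its eigenvalues are $\lambda_k=2E_k/s$. Its eigenfunctions decay exponentially [14, Theorem XIII.70], and so do their derivatives, by interior elliptic estimates. This decay justifies the integrations by parts below.

Write $g=f\psi$ and $\langle F\rangle=\int F\,u^p\,dx$. Then
$$\int\big(|\nabla g|^2+Wg^2\big)=\langle|\nabla f|^2\rangle,$$
and $-\Delta+W$ is conjugate to $-L$, where
$$L=\Delta+p\nabla\varphi\cdot\nabla,\qquad \langle f_1Lf_2\rangle=-\langle\nabla f_1\cdot\nabla f_2\rangle.$$

**Lemma 1.** *(a) Each $\lambda_k$ is locally Lipschitz in $s$. Wherever it is differentiable, there is a real eigenfunction $f$ with $Lf=-\lambda_kf$, $\langle f^2\rangle=1$ and $\dot\lambda_k=\langle f^2\dot W\rangle$.*

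*(b) At fixed $\sigma$, each $\lambda_k$ is continuous under weak convergence of probability measures supported in a fixed ball.*

*Proof.* The $s$-derivative of a moment of $\mu_x$ is a covariance with $|x-y|^2/2s^2$, and so it is $O(1+|x|)$. Hence $\dot W=O(1+|x|^2)$, locally uniformly in $s$. By (4) and the min–max principle, $\lambda_k$ is locally Lipschitz.

Take $s_n\to s$ with $s_n\ne s$, and normalized real eigenfunctions $g_n$ for $\lambda_k(s_n)$. They are bounded in the form domain. A subsequence therefore converges in $L^2$ to a normalized eigenfunction $g$ for $\lambda_k(s)$. We have
$$(\lambda_k(s_n)-\lambda_k(s))\int g_ng=\int g_n(W_{s_n}-W_s)g.$$
After division by $s_n-s$, the function $(W_{s_n}-W_s)g$ tends to $\dot Wg$ in $L^2$. This proves (a).

In (b), the potentials $W_n$ converge locally uniformly, and $|W_n-W|\le K(1+|x|)$ with $K$ fixed. Hence $|W_n-W|\le\varepsilon_n(1+|x|^2)$ with $\varepsilon_n\to0$, and the min–max principle applies again. □

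### 2.2 The speed of a level

Normalize to $\sigma=1$. Let $\lambda=\lambda_k$ with $k\ge1$, and let $f$ be as in Lemma 1, so that $\langle|\nabla f|^2\rangle=\lambda$. With the Hilbert–Schmidt norm on matrices, define
$$B=\langle|\nabla^2f|^2\rangle,\qquad Y=\langle|pf\nabla\varphi+\nabla f|^2\rangle,\qquad Z=\langle|p\nabla\varphi\otimes\nabla f+\nabla^2f|^2\rangle,$$
$$\tau=|\nabla f|^2\operatorname{tr}C-C(\nabla f,\nabla f).$$
The function $\tau$ is nonnegative because $C\ge0$.

**Theorem 1.** *For all $p$, $d$, $\mu$ and $k\ge1$, at every $\sigma$ where $E_k$ is differentiable,*
$$\sigma\frac{dE_k}{d\sigma}=(2-\gamma)E_k-\frac4qE_k^2+S,\qquad S\ge0.\tag{5}$$
*In units where $\sigma=1$,*
$$S=\frac{p+1}{2p}B+\begin{cases}\dfrac{p-1}{2}\langle\tau\rangle+\dfrac{p-1}{2p}\lambda Y,&p\ge1,\\[2mm]\dfrac{1-p}{2p}Z+\dfrac{1-p}{2}\lambda\langle f^2\operatorname{tr}C\rangle,&p\le1.\end{cases}\tag{6}$$

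*Proof.* Let $G=\frac12L(f^2)=|\nabla f|^2-\lambda f^2$. By (3) and (4),
$$\dot W=\frac p2L\dot\varphi,\qquad p\dot\varphi=\frac12L\varphi+\frac{p-1}2\Delta\varphi.$$
Lemma 1 gives
$$\dot\lambda=p\langle G\dot\varphi\rangle=\frac12\langle G\,L\varphi\rangle+\frac{p-1}{2}\langle G\,\Delta\varphi\rangle.$$

Put $A=\langle\nabla^2\varphi(\nabla f,\nabla f)\rangle$. We integrate by parts, and then test $Lf=-\lambda f$ against $\nabla\varphi\cdot\nabla f$. This gives
$$\frac12\langle G\,L\varphi\rangle=\lambda\langle f\,\nabla\varphi\cdot\nabla f\rangle-\langle\nabla^2f(\nabla\varphi,\nabla f)\rangle=A.$$
Differentiating the eigenvalue equation gives $L\nabla f+p\nabla^2\varphi\,\nabla f=-\lambda\nabla f$. Pairing with $\nabla f$ yields Bochner's identity $A=(B-\lambda^2)/p$. Thus
$$\dot\lambda=\frac{B-\lambda^2}{p}+\frac{p-1}{2}\Big(\langle|\nabla f|^2\Delta\varphi\rangle-\lambda\langle f^2\Delta\varphi\rangle\Big).\tag{7}$$

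Each of the last two averages can be evaluated in two ways. First, for $v=f$ or $v=\partial_if$, integration by parts gives
$$p\langle v^2\Delta\varphi\rangle=\langle|\nabla v|^2\rangle-\langle|pv\nabla\varphi+\nabla v|^2\rangle.$$
Hence
$$\langle|\nabla f|^2\Delta\varphi\rangle=\frac{B-Z}{p},\qquad\langle f^2\Delta\varphi\rangle=\frac{\lambda-Y}{p}.\tag{8}$$
Second, $\nabla^2\varphi=C-I$ gives
$$\langle|\nabla f|^2\Delta\varphi\rangle=A+\langle\tau\rangle-(d-1)\lambda,\qquad\langle f^2\Delta\varphi\rangle=\langle f^2\operatorname{tr}C\rangle-d.\tag{9}$$

For $p\ge1$, insert into (7) the first identity of (9) and the second of (8). For $p\le1$, insert the first of (8) and the second of (9). In both cases
$$\dot\lambda=-\frac\gamma2\lambda-\frac{\lambda^2}{q}+S.$$
At $\sigma=1$ we have $\lambda=2E_k$ and $\sigma\,dE_k/d\sigma=\lambda+\dot\lambda$, which gives (5). □

### 2.3 Triangle example

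The equilateral triangle is the standard example of an extra mode of the density [5]. It plays the same role for the potential.

**Proposition 1.** *For the vertices of an equilateral triangle in the plane, the function (2) has exactly three local minima for all small $\sigma$, and at least four at some larger $\sigma$.*

*Proof.* Take $\sigma=1$ and let the circumradius $\rho$ vary. The particles are $\rho e_j$, with $e_j$ the cube roots of unity. Set $K(x)=\log\sum_je^{\rho e_j\cdot x}$. In polar coordinates $(r,\alpha)$,
$$V=\frac{r^2+\rho^2}{2}-x\cdot\nabla K=\frac{\rho^2}{2}+\frac{1-\rho^2}{2}r^2-\frac{\rho^3}{8}r^3\cos3\alpha+O(r^4).$$
At $\rho=1$ some point has $V<V(0)$. This persists for $\rho$ slightly below $1$, where the origin is a strict local minimum. A global minimum and its two rotations give three more.

Now let $\rho$ be large. Let $\pi_j$ be the masses of $\mu_x$, and let $v$ be the variance of $|x-y|^2/2$ under $\mu_x$. Then $v\le\sum_j\pi_j\log^2\pi_j\le12e^{-2}<2$. We have $\dot\varphi=(V-1)/s$, and $\dot V=v-V$ at $s=1$. Differentiating the last identity of (3) in $s$ therefore gives
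$$\Delta V+2\nabla\varphi\cdot\nabla V=2-4V+2v.$$
At a local minimum this forces $V<3/2$, so the minimum lies within $\sqrt3$ of a particle. On each of these three discs, $V-|x-\rho e_j|^2/2$ tends to $0$ in $C^2$ as $\rho\to\infty$. Each disc then contains exactly one minimum. □

## 3. THE CASES γ = 2 AND γ > 2

Theorem 1 shows that low levels rise with $\sigma$ when $\gamma<2$. The two lemmas of this section settle the remaining cases, and the main theorem follows.

### 3.1 The critical exponents

When $\gamma=2$, the linear term in (5) vanishes and the quadratic term has the wrong sign. This case includes the usual Hamiltonian in dimension three. We show that $S$ outweighs the quadratic term.

**Lemma 2.** *Let $\gamma=2$. There is $\lambda^*=\lambda^*(p,d)>0$ such that, in the notation of Subsection 2.2, $0<\lambda<\lambda^*$ implies $S>\lambda^2/q$.*

*Proof.* Assume $S\le\lambda^2/q$. We prove that $\lambda\gtrsim1$. Since $p\ne1$, formula (6) gives $B\lesssim\lambda^2$ and
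$$\langle\tau\rangle\lesssim\lambda^2,\quad Y\lesssim\lambda\quad\text{if }p>1;\qquad Z\lesssim\lambda^2,\quad\langle f^2\operatorname{tr}C\rangle\lesssim\lambda\quad\text{if }p<1.\tag{10}$$
Define
$$a=\sqrt\lambda\,f,\quad b=\nabla f,\quad r^2=a^2+|b|^2,\quad\chi=\frac{a^2}{r^2},\quad J=\frac{ab}{r},\quad\eta=\frac{a|b|^2}{r^2},$$
with $\chi,J,\eta$ equal to $0$ where $r=0$. As functions of $(a,b)$, both $J$ and $\eta$ are homogeneous of degree one and smooth off the origin. They are therefore Lipschitz. Their spatial gradients vanish almost everywhere on $\{r=0\}$. Note that
$$|J|^2=\chi|b|^2=a\eta\le\min\{\lambda f^2,|\nabla f|^2\}.$$
We bound $\langle|J|^2\rangle$ from both sides.

*Lower bound.* We have $\partial_a\eta=(1-\chi)(1-2\chi)\ge1-3\chi$. Also $\partial_b\eta=2a^3b/r^4$, so that $|b|\,|\partial_b\eta|\le|J|$. Testing the eigenvalue equation against $\eta$ gives
$$\begin{aligned}0=\langle\nabla f\cdot\nabla\eta-\lambda f\eta\rangle&=\sqrt\lambda\,\big\langle|b|^2\partial_a\eta-a\eta\big\rangle+\big\langle\nabla^2f(b,\partial_b\eta)\big\rangle\\&\ge\sqrt\lambda\,\big(\lambda-4\langle|J|^2\rangle\big)-\sqrt{B\langle|J|^2\rangle}.\end{aligned}$$
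Since $B\lesssim\lambda^2$, it follows that
$$\langle|J|^2\rangle\gtrsim\lambda.\tag{11}$$

*Upper bound.* The Lipschitz property gives
$$\langle|\nabla J|^2\rangle\lesssim\langle|\nabla a|^2+|\nabla b|^2\rangle=\lambda^2+B\lesssim\lambda^2.$$
We also have $\langle|\nabla\varphi|^2|J|^2\rangle\lesssim\lambda^2$. Indeed, this average is at most $\lambda\langle f^2|\nabla\varphi|^2\rangle\lesssim\lambda(Y+\lambda)$, which suffices for $p>1$. It is also at most $\langle|\nabla f|^2|\nabla\varphi|^2\rangle\lesssim Z+B$, which suffices for $p<1$.

For any indices, integration by parts gives
$$\langle(C_{ij}-\delta_{ij})J_kJ_l\rangle=\langle\partial_{ij}\varphi\,J_kJ_l\rangle=-\langle\partial_i\varphi\,\partial_j(J_kJ_l)\rangle-p\langle\partial_i\varphi\,\partial_j\varphi\,J_kJ_l\rangle.$$
By Cauchy–Schwarz and the two bounds just proved, the right side is $O(\lambda^2)$, with a constant depending only on $p$ and $d$. We now contract indices.

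If $p>1$, then $d\ge2$, and (10) gives
$$(d-1)\langle|J|^2\rangle=\langle|J|^2\operatorname{tr}C-C(J,J)\rangle+O(\lambda^2)=\langle\chi\tau\rangle+O(\lambda^2)\lesssim\lambda^2.$$
If $p<1$, then (10) gives
$$d\,\langle|J|^2\rangle=\langle|J|^2\operatorname{tr}C\rangle+O(\lambda^2)\le\lambda\langle f^2\operatorname{tr}C\rangle+O(\lambda^2)\lesssim\lambda^2.$$
In both cases (11) yields $\lambda\lesssim\lambda^2$, that is, $\lambda\gtrsim1$. □

### 3.2 Beyond the critical exponents

The counterexamples are dumbbells. For large $p$, smoothing weakens a thin wire that joins two solid clusters. For small $p$, it increases the $u^p$-mass of two point clusters that are joined by a solid bar.

**Lemma 3.** *Let $\gamma>2$. For every sufficiently small $E>0$ there are a finite set of unit-weight particles and widths $\sigma<\sigma'$ with $E_1(\sigma)>E>E_1(\sigma')$.*

*Proof.* Let $M\ge1$ be a constant, to be fixed later. Let $h$ be small in terms of $M,p,d$, and let $\sigma\in[h,Mh]$. Let $e$ be the first basis vector and $Q_\pm=\pm3e+[-1,1]^d$. We take for $\mu$ the sum of Lebesgue measure on $Q_+$, Lebesgue measure on $Q_-$, and the following pieces.

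- If $p>1$: a bridge, equal to $h^d$ times length measure on the segment $[-4e,4e]$.
- If $p<1$: a bridge, equal to $h^{d/p}$ times Lebesgue measure on $[-4,4]\times[-1,1]^{d-1}$, and two atoms of mass $h^{-d/p}$ at $\pm3e$.

Write $u=\sum_ju_j$ accordingly, with $u_0$ coming from the bridge. Then $u^p\asymp\sum_ju_j^p$. Each $u_j$ is a product of functions of one variable, so $\kappa=\int u_0^p$ and $T=\int u^p$ are computed directly:
$$\kappa\asymp h^{dp}\sigma^{-\gamma},\quad T\asymp1\quad(p>1);\qquad\kappa\asymp h^d,\quad T\asymp h^{-d}\sigma^\gamma\quad(p<1).$$
In both cases $u_0\lesssim1$, $\kappa\lesssim\sigma^d$ and $T\gtrsim1$. We claim that $\lambda_1\asymp\kappa/T$, with constants independent of $M$.

*Upper bound.* Take $f=\max(-1,\min(x_1,1))$. By symmetry $\langle f\rangle=0$. The cubes and atoms are at distance at least $1$ from the slab $|x_1|<1$. Their contribution to the integral of $u^p$ over the slab is at most $h^{-O(1)}e^{-c/\sigma^2}$, which is less than $\kappa$ for small $h$. Thus $\langle|\nabla f|^2\rangle\lesssim\kappa$ and $\langle f^2\rangle\gtrsim T$.

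*Lower bound.* A log-concave probability measure on the line has Poincaré constant at most $12$ times its variance [15]. The Poincaré constant of a product is the largest of those of its factors. Once normalized, each $u_j^p$ is a product of log-concave densities of bounded variance.

Let $f\psi$ be in the form domain, let $D=\langle|\nabla f|^2\rangle$, and let $c_j$ be the mean of $f$ for the weight $u_j^p$. Since $u_j\le u$, we obtain $\int(f-c_j)^2u_j^p\lesssim D$. Consequently
$$(c_i-c_j)^2\int\min(u_i^p,u_j^p)\lesssim D.$$
For a cube and the bridge, the integral is $\gtrsim\kappa$. Indeed, on $Q_\pm$ the cube's own term is $\gtrsim1\gtrsim u_0$, and $Q_\pm$ carries a fixed fraction of $\kappa$. For an atom and its cube, the ball of radius $\sigma$ about the atom shows that the integral is $\gtrsim\sigma^d\gtrsim\kappa$. Hence $(c_j-c_0)^2\lesssim D/\kappa$ for every $j$, and
$$\langle(f-c_0)^2\rangle\lesssim(1+T/\kappa)D\lesssim(T/\kappa)D.$$
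This proves the claim.

Put $\beta=dp$ if $p>1$ and $\beta=2d$ if $p<1$, so that $\beta>\gamma$. We have shown that
$$K_1h^\beta\sigma^{2-\gamma}\le E_1(\sigma)\le K_2h^\beta\sigma^{2-\gamma}\qquad(h\le\sigma\le Mh),$$
where $K_1,K_2>0$ depend only on $p$ and $d$. Since $\gamma>2$, we can fix $M$ with $K_2M^{2-\gamma}<K_1/2$. Given a small $E$, choose $h$ by $E=\frac12K_1h^{\beta+2-\gamma}$. Then $E_1(h)>E>E_1(Mh)$.

Finally, the normalized $\mu$ is a weak limit of uniform measures on finite sets in a fixed ball. By Lemma 1(b), both strict inequalities hold for one of these sets. □

### 3.3 The monotonicity theorem

**Theorem 2.** *Let $d\ge1$ and $p>0$.*

*(a) Suppose $\frac{d-2}{d}\le p\le\frac{d+1}{d-1}$. There is $E^*=E^*(p,d)\in(0,p/2]$ such that, for every $\mu$, every $k\ge1$ and all $\sigma<\sigma'$,*
$$E_k(\sigma')<E^*\ \Longrightarrow\ E_k(\sigma)<E_k(\sigma').$$
*In particular, $n_E(\sigma)$ is nonincreasing in $\sigma$ for every $0<E\le E^*$. If $\gamma<2$, one may take $E^*=q(2-\gamma)/4$.*

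*(b) For any other $p$ and every sufficiently small $E>0$, there are a finite set of unit-weight particles and widths $\sigma<\sigma'$ with $n_E(\sigma)=1<n_E(\sigma')$.*

*Proof.* For $\gamma<2$ take the stated $E^*$. For $\gamma=2$ take $E^*=\frac12\min(\lambda^*,p)$. By Theorem 1 and Lemma 2, the locally Lipschitz function $E_k$ has positive derivative almost everywhere on the open set $\{E_k<E^*\}$.

Suppose $E_k(\sigma')<E^*$. Let $(\sigma_0,\sigma']$ be the largest interval of this form on which $E_k<E^*$. The level is strictly increasing there. If $\sigma_0>0$, continuity gives $E_k(\sigma_0)<E^*$, which contradicts maximality. So $\sigma_0=0$, and (a) follows. Part (b) is Lemma 3. □

For the usual Hamiltonian, $\gamma=d-1$, and the theorem reads as follows.

| Dimension | 1 | 2 | 3 | ≥ 4 |
|---|---|---|---|---|
| Admissible $E^*$ | $1/2$ | $1/4$ | a positive absolute constant | none |

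*Table 1: Monotonicity of the level count for $p=2$. A single particle has $E_1=1$.*

## 4. THE LEVEL-COUNTING APPROACH

In this section we first describe the dependence of the count on $\sigma$. We then identify what it counts, and apply this to rings and spirals.

### 4.1 σ ranges

**Corollary 1.** *Let $\gamma\le2$ and $0<E<E^*$. Consider $N$ distinct particles with positive weights. For $1\le k\le N-1$, the equation $E_k(\sigma)=E$ has a unique solution $\sigma_k$. These solutions satisfy $\sigma_1\ge\dots\ge\sigma_{N-1}$, and*
$$n_E(\sigma)=1+\#\{k:\sigma<\sigma_k\}.$$
*Thus the count decreases from $N$ to $1$.*

*Proof.* Rescale the width to $1$. As $\sigma\to\infty$ the particles collapse to a point, so $E_1\to p/2>E$ by Lemma 1(b).

As $\sigma\to0$ the particles move apart. On a ball of fixed radius about each of them, $W$ converges uniformly to the one-particle potential. By (3) and (4),
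$$W+\frac{pd}2\gtrsim\operatorname{tr}C+|m-x|^2\ge\min_i|x-X_i|^2.$$
Truncated one-particle ground states show that $E_{N-1}\to0$.

For the next level we use the standard localization argument [16]. Take a partition $\sum_{i=0}^N\zeta_i^2=1$ with $\sum|\nabla\zeta_i|^2\lesssim\ell^{-2}$. For $i\ge1$, let $\zeta_i$ equal $1$ within distance $\ell$ of $X_i$ and vanish beyond $2\ell$. Require each $\zeta_ig$, $i\ge1$, to be orthogonal to the one-particle ground state at $X_i$. For large fixed $\ell$, under these $N$ conditions, the form of $-\Delta+W$ is at least $(p-o(1)-O(\ell^{-2}))\|g\|^2$. Hence $\liminf E_N\ge p/2$.

The statement now follows from Theorem 2(a) and continuity. □

Each $\sigma_k$ can therefore be located by bisection. The next corollary supports, for levels, the widest-range rule of [2]. When $\gamma<2$, a range that is wide on a logarithmic scale forces a spectral gap.

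**Corollary 2.** *Let $\gamma<2$, $E^*=q(2-\gamma)/4$ and $0<E\le E^*/2$. If $n_E(\sigma)=n_E(\sigma')=k\ge2$ with $\sigma<\sigma'$, then*
$$\frac{E_k(\sigma)}{E_{k-1}(\sigma)}\ge\frac12\Big(\frac{\sigma'}{\sigma}\Big)^{2-\gamma}.$$

*Proof.* By (5), the function $\sigma^{2-\gamma}(1/E_{k-1}-1/E^*)$ is nonincreasing. At $\sigma'$ it is at least $\sigma'^{\,2-\gamma}/(2E)$. It remains to use $E_k(\sigma)\ge E$. □

### 4.2 What the levels count

Let $0<\theta\le1/2$. A *$\theta$-island* is a connected component $U$ of a set $\{u>t\}$ such that $t=\theta\max_Uu$. A point where this maximum is attained is a *peak*. Islands are the prominent modes of $\log u$ in the sense of persistence-based clustering [17]. Their definition involves no assumption on shape.

We use two elementary facts.

- Distinct $\theta$-islands are disjoint. Indeed, if $U$ and $U'$ meet and have levels $t\le t'$, then $U'\subset U$. Comparing maxima gives $t'\le t$, so $U=U'$.
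- The component of $\{u>\theta u(x)\}$ that contains $x$ contains a $\theta$-island. Indeed, if $z$ maximizes $u$ on it, the component of $\{u>\theta u(z)\}$ that contains $z$ is such an island.

**Theorem 3.** *For all $p>0$ and $d\ge1$ there is $\nu=\nu(p,d)$ with the following property. Let $\mu$ be supported in a ball of radius $R\sigma$, $R\ge2$, and let $k$ be the number of $\theta$-islands. Then*
$$E_{k-1}\le R^\nu\theta^p,\qquad E_k\ge R^{-\nu}\theta^p.\tag{12}$$
*Suppose moreover that $k\ge2$ and that there are also exactly $k$ $\theta'$-islands, where $\theta<\theta'\le1/2$. Then*
$$n_E(\sigma)=k\quad\text{whenever}\quad R^\nu\theta^p<E\le R^{-\nu}\theta'^p.\tag{13}$$
*In that case, for each $\theta$-island $U$, the normalized function $\psi\mathbf 1_U$ is within $L^2$-distance $R^\nu(\theta/\theta')^{p/2}$ of the span of the first $k$ eigenfunctions.*

*Proof.* Take $\sigma=1$ and centre the ball at $0$. Normalize so that $u=\int e^{-|x-y|^2/2}d\mu$ with $\mu$ a probability measure. By (3), $|\nabla\varphi|\le|x|+R$, and each peak $z$ satisfies
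$$|z|\le R,\qquad u(z+y)\ge u(z)e^{-|y|^2/2}.$$
In particular, each island contains the ball of radius $1/2$ about its peak, so $k$ is finite. Since $R\ge2$, constants can be absorbed into powers of $R$.

*Upper bound.* We may assume $k\ge2$. On the ball $|x|\le R$ we have $u\ge e^{-2R^2}$. Every island has level $t\ge e^{-2R^2}$, for otherwise it would contain this ball and hence all the peaks. So the islands lie in the ball $|x|\le3R$.

For an island $U$ of level $t$, let $f_U=\min(1,\log_2(u/t))$ on $U$ and $f_U=0$ elsewhere. Both $\nabla f_U$ and $f_U-\mathbf 1_U$ vanish where $u>2t$. Within distance $1/2$ of a peak we have $f_U\ge1/2$. Therefore
$$\langle|\nabla f_U|^2\rangle+\langle(f_U-\mathbf 1_U)^2\rangle\lesssim R^{d+2}t^p,\qquad\langle f_U^2\rangle\gtrsim(t/\theta)^p.\tag{14}$$
The islands are disjoint, so the min–max principle gives the first inequality of (12).

*Lower bound.* By (4), $W\ge\frac{p^2}4(|x|-R)_+^2-\frac{pd}2$. Choose $K=K(p,d)\ge1$ such that $W\ge1$ outside $\Omega=[-KR,KR]^d$. With $D=\langle|\nabla f|^2\rangle\ge\langle Wf^2\rangle$, we get
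$$\langle f^2\rangle\le D+\Big(1+\frac{pd}2\Big)\int_\Omega f^2u^p.\tag{15}$$

Tile $\Omega$ by $n\lesssim R^{2d}$ equal closed cubes of side at most $1/R$. For a cube $Q$, let $Q^*$ be the concentric cube of triple side. The function $u$ varies by a bounded factor on $Q^*$. For each island, mark one cube that contains a peak. Require $f$ to have Lebesgue mean zero on the marked cubes. These are at most $k$ linear conditions.

Let $Q$ be any cube and $x\in Q$. By the second fact above, a path joins $x$ to a marked cube with $u>\theta u(x)$ along it. We may take this path in $\Omega$, since projection onto $\Omega$ increases no distance to a point of the support.

The cubes met by the path contain a chain of at most $n$ distinct cubes $Q_i$, each touching the next, from $Q$ to the marked cube. The Poincaré inequality on $Q_i^*\supset Q_{i+1}$ controls the difference of consecutive means. With Cauchy–Schwarz and the bounded overlap of the $Q_i^*$, it gives
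$$\int_Qf^2\lesssim n\sum_i\int_{Q_i^*}|\nabla f|^2\lesssim n\,(\theta u(x))^{-p}D.$$
Multiply by $u(x)^p$, sum over $Q$ and use (15). We obtain $\langle f^2\rangle\lesssim n^2\theta^{-p}D$, which proves the second inequality of (12).

Applying (12) at $\theta$ and at $\theta'$ gives (13). Finally, the squared distance from the normalized $f_U\psi$ to the span of the first $k$ eigenfunctions is at most its Rayleigh quotient divided by $\lambda_k$. The last assertion follows from (14) and the lower bound at $\theta'$, after increasing $\nu$. □

### 4.3 Rings and spirals

Counting minima cannot identify even two concentric rings. For two concentric regular $n$-gons, $n\ge3$, every minimum of (2) other than the centre has $n$ distinct rotated copies. So the number of minima is never two, at any width. The levels do not have this limitation.

**Corollary 3.** *Let $N$ unit-weight particles lie in a ball of radius $R\sigma$, $R\ge2$, and form $k\ge2$ groups. Suppose that each group is connected by steps of length at most $r$ between its particles, and that different groups are at distance at least $\delta>r$. Put*
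$$\theta=Ne^{-\delta^2/8\sigma^2},\qquad\theta'=\frac{e^{-r^2/8\sigma^2}}{2N}.$$
*If $\theta<\theta'$, there are exactly $k$ $\theta$-islands and exactly $k$ $\theta'$-islands. Each contains one whole group and no other particle. All the conclusions of Theorem 3 therefore hold.*

*Proof.* Take $\sigma=1$ and $u=\sum_ie^{-|x-X_i|^2/2}$. If $\rho(x)$ is the distance to the data, then
$$e^{-\rho^2/2}\le u\le Ne^{-\rho^2/2}.$$
Let $\vartheta\in\{\theta,\theta'\}$, and let $U$ be a $\vartheta$-island with peak $z$ and level $t$.

On the segment from $z$ to a nearest particle, $u\ge u(z)/N>t$. So $U$ contains this particle. Along a step of length at most $r$ we have $u\ge e^{-r^2/8}>N\theta'\ge t$, so $U$ contains its whole group.

Moreover $u(z)\ge1$, so $t\ge\theta$ and $U\subset\{\rho<\delta/2\}$. The open $\delta/2$-neighbourhoods of the groups are disjoint. Hence $U$ meets only one group.

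Conversely, the component of $\{u>\vartheta u(X_i)\}$ that contains $X_i$ lies in the $\delta/2$-neighbourhood of the group of $X_i$, and it contains an island. So every group has its island. □

For fixed data and $\sigma\to0$, the ratio $\theta/\theta'$ decays exponentially in $\sigma^{-2}$, while $R$ grows like $1/\sigma$. The interval of thresholds in (13) is then nonempty, and the error in the eigenfunctions tends to zero. The groups may be nested rings, interlaced spirals, or sets of different dimensions and sizes.

The hypothesis $\delta>r$ is the one under which single linkage succeeds. Theorem 3 is more general: it does not involve $N$, and it allows bridges and background points as long as the islands persist.

### 4.4 Perspectives

The range of exponents in Theorem 2 is exact, but we do not claim that the thresholds $E^*$ are optimal. The best threshold for the usual Hamiltonian in dimensions two and three remains to be found. We have also not studied the cost of computing the levels, or a rule for choosing $E$ from the data.

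## 5. CONCLUSIONS

The number of minima of the quantum potential can increase with the width, and it cannot identify two concentric polygonal rings. The number of low energy levels of the same Hamiltonian behaves differently. In the plane, for any threshold in $(0,1/4)$ and any $N$ distinct weighted particles, it decreases from $N$ to $1$ as $\sigma$ grows. With a suitable width and threshold it recovers separated clusters of any shape.

Monotonicity at small thresholds persists in dimension three and fails from dimension four on. For the ground state $u^{p/2}$ it holds exactly when $(d-2)/d\le p\le(d+1)/(d-1)$. Within this family, $\sqrt u$ is the only ground state for which it holds in every dimension.

## REFERENCES

[1] D. Horn and A. Gottlieb, Algorithm for data clustering in pattern recognition problems based on quantum mechanics, Phys. Rev. Lett. **88**, 018702 (2002).

[2] A. Maignan and T. Scott, A comprehensive analysis of quantum clustering: finding all the potential minima (2021).

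[3] B. W. Silverman, Using kernel density estimates to investigate multimodality, J. Roy. Statist. Soc. B **43**, 97–99 (1981).

[4] L. M. Lifshitz and S. M. Pizer, A multiresolution hierarchical approach to image segmentation based on intensity extrema, IEEE Trans. Pattern Anal. Mach. Intell. **12**, 529–540 (1990).

[5] M. Á. Carreira-Perpiñán and C. K. I. Williams, On the number of modes of a Gaussian mixture, Lecture Notes in Computer Science **2695**, 625–640 (2003).

[6] B. Nadler, S. Lafon, R. R. Coifman and I. G. Kevrekidis, Diffusion maps, spectral clustering and reaction coordinates of dynamical systems, Appl. Comput. Harmon. Anal. **21**, 113–127 (2006).

[7] M. Weinstein and D. Horn, Dynamic quantum clustering: a method for visual exploration of structures in data, arXiv:0908.2644 (2009).

[8] B. Klartag and E. Putterman, Spectral monotonicity under Gaussian convolution, arXiv:2107.09496 (2021).

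[9] J. Serres, Behavior of the Poincaré constant along the Polchinski renormalization flow, arXiv:2208.08186 (2022).

[10] T. H. Colding and W. P. Minicozzi II, Eigenvalue lower bounds and splitting for modified Ricci flows, preprint (2023).

[11] R. Holley, S. Kusuoka and D. Stroock, Asymptotics of the spectral gap with applications to the theory of simulated annealing, J. Funct. Anal. **83**, 333–347 (1989).

[12] L. Miclo, Comportement de spectres d'opérateurs de Schrödinger à basse température, Bull. Sci. Math. **119**, 529–553 (1995).

[13] Y.-H. Kim and E. Milman, A generalization of Caffarelli's contraction theorem via (reverse) heat flow, Math. Ann. **354**, 827–862 (2012).

[14] M. Reed and B. Simon, Methods of Modern Mathematical Physics IV: Analysis of Operators, Academic Press (1978).

[15] S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, Ann. Probab. **27**, 1903–1921 (1999).

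[16] B. Simon, Semiclassical analysis of low lying eigenvalues I, Ann. Inst. H. Poincaré A **38**, 295–308 (1983).

[17] F. Chazal, L. J. Guibas, S. Y. Oudot and P. Skraba, Persistence-based clustering in Riemannian manifolds, J. ACM **60**, article 41 (2013).
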